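# ADMISSIBILITY OF GEOMETRIC MEAN CORRECTIONS IN THE ESTIMATION OF WISHART TRACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey (1988) improved multiples of the eigenvalues of $S\sim W_p(k,\Sigma)$, and of their reciprocals, by adding a multiple of the geometric mean. The whole gain comes from estimating the trace better. We show that for suitable constants the trace estimator cannot be improved further. For $p\ge2$, $k>p+3$ and $c\ge p-1$, the estimator $c\operatorname{tr}S^{-1}+b|S|^{-1/p}$ is admissible for $\operatorname{tr}\Sigma^{-1}$ under squared error loss if and only if $pc+b=pk-4$ and $c\le k-p-3$. These admissible estimators dominate $c\operatorname{tr}S^{-1}$ when $c\le k-2p-2$.

For $p=2$ and $k>2$, the estimator $(\operatorname{tr}S+\beta|S|^{1/2})/(k+2)$ of $\operatorname{tr}\Sigma$ is admissible if $\beta\ge 2k/(k^2-1)$ and inadmissible if $\beta<2/k$. In each admissible case, the corresponding estimator of the eigenvalues cannot be improved by adding one and the same statistic to all its components.

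*Key words and phrases:* Wishart distribution, precision matrix, trace, geometric mean, admissibility, zonal polynomials.

## 1. Introduction and summary

Let $S\sim W_p(k,\Sigma)$, where $p\ge2$ and $\Sigma$ is an unknown positive definite matrix. Denote the eigenvalues of $S$ and $\Sigma$ by $l_1\ge\dots\ge l_p$ and $\lambda_1\ge\dots\ge\lambda_p$. Under the sum of squared errors, Dey (1988) studied the estimators

$$
cl_i+b'|S|^{1/p}\qquad\text{and}\qquad cl_i^{-1}+b'|S|^{-1/p} \tag{1.1}
$$

of $\lambda_i$ and $\lambda_i^{-1}$. In each problem, for every $c>0$ but one, he found an interval of values of $b'$ which improve on $b'=0$. We ask whether some other statistic, however complicated, can do uniformly better than the geometric mean as the correction term.

This is a question about the trace. For vectors $a,\theta\in R^p$ and a scalar $h$,

$$
\sum_i(a_i+h-\theta_i)^2-\sum_i(a_i-\theta_i)^2
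=\frac1p\Big\{\Big(\sum_i a_i+ph-\sum_i\theta_i\Big)^2-\Big(\sum_i a_i-\sum_i\theta_i\Big)^2\Big\}. \tag{1.2}
$$

Call a vector estimator with finite risk *shift-admissible* if it is not dominated by any estimator obtained by adding a statistic $h(S)$ to every component. By (1.2), this holds exactly when the sum of its components is admissible for $\sum\theta_i$ among all estimators.

DasGupta (1989) obtained inadmissibility results of Dey's type for elliptical distributions, and Jin (1993) gave further dominating estimators. Sheena and Takemura (2011) constructed an admissible estimator of the eigenvalues of $\Sigma$ under a different, scale invariant, loss. It is a ratio of integrals, and their simulations indicate that it does not dominate the usual multiples. As far as we know, the sum of the components in (1.1) has not been shown to be admissible for any $b'\ne0$.

The estimators (1.1) were not derived from a prior, and there is an obstacle to finding one. By Gindikin's theorem, $|S|^{-\alpha}$ is the Laplace transform of a positive measure only for $\alpha\in\{0,\frac12,1,\dots\}\cup[\frac{p-1}2,\infty)$; see Scott and Sokal (2014, Theorem 1.3). This excludes $\alpha=1/p$ when $p\ge3$.

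In Section 2 we overcome this obstacle for the precision matrix, in every dimension. For $k>p+3$ and $c\ge p-1$, the shift-admissible estimators of the second form in (1.1) are exactly

$$
c\,l_i^{-1}+\Big(k-\frac4p-c\Big)|S|^{-1/p},\qquad c\le k-p-3 . \tag{1.3}
$$

Section 3 treats $\operatorname{tr}\Sigma$ for $p=2$ and $c=1/(k+2)$ by a different method. There the threshold for admissibility is located within a factor $k^2/(k^2-1)$. Section 4 gives exact percentage improvements for that case.

Our admissibility statements concern traces. For the vectors (1.1) we claim only shift-admissibility.

Throughout, $\Theta=\Sigma^{-1}$, $R(\delta)$ is the risk under squared error loss, and $Dg(S)=\frac{d}{du}g(S+uI)|_{u=0}$. The letter $M$ denotes a finite positive constant, which may change from line to line but does not depend on $S$, $\Sigma$ or $\varepsilon$. Since the loss is convex, only nonrandomized estimators need be considered.

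## 2. Admissible estimators of trace of $\Sigma^{-1}$

Put $n=k-p-1$ and $\tau=\operatorname{tr}\Theta$. In this section $k>p+3$, that is, $n>2$. The density of $S$ is

$$
f_\Theta(S)=c_{p,k}^{-1}|\Theta|^{k/2}|S|^{n/2}e^{-\operatorname{tr}\Theta S/2},
$$

where $c_{p,k}$ is a normalizing constant. We study

$$
\delta(S)=\delta_{c,b}(S)=c\operatorname{tr}S^{-1}+b|S|^{-1/p}. \tag{2.1}
$$

Write $S=\Sigma^{1/2}W\Sigma^{1/2}$ with $W\sim W_p(k,I)$. Let $V$ be the largest absolute value of the logarithms of the eigenvalues of $W$. The density of the smallest eigenvalue of $W$ is $O(y^{n/2})$ as $y\to0$. Hence $Ee^{rV}<\infty$ for $r<n/2+1$, and in particular for some $r>2$. Since $e^{-V}\Sigma\le S\le e^V\Sigma$,

$$
|\log l_i-\log\lambda_i|\le V,\qquad e^{-V}\tau/p\le l_p^{-1}\le e^V\tau,\qquad |\delta-\tau|\le M\tau e^V. \tag{2.2}
$$

Thus $R(\delta)\le M\tau^2$. Define

$$
\Phi(S)=\int_0^\infty\Big\{|S+tI|^{-1/p}-\frac1{1+t}\Big\}dt,\qquad
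m(S)=|S|^{-c/2}e^{b\Phi(S)/2},\qquad w(S)=|S|^{n/2}m(S).
$$

**LEMMA 2.1.** *We have $0\le\Phi(S)+\log l_1\le M$ and $\delta=-2D\log m$.*

PROOF. Note that

$$
\Phi(S)+\log l_1=\int_0^\infty\{|S+tI|^{-1/p}-(l_1+t)^{-1}\}\,dt .
$$

The integrand lies between $0$ and $(l_1+t)^{-1/p}t^{-(p-1)/p}-(l_1+t)^{-1}$. The integral of this upper bound is finite and free of $l_1$. Next,

$$
\Phi(S+uI)=\Phi(S)-\int_0^u|S+tI|^{-1/p}dt,
$$

so $D\Phi=-|S|^{-1/p}$. Since $D\log|S|=\operatorname{tr}S^{-1}$, the lemma follows. ∎

We begin with the necessary conditions. The first uses the conditioning device of Brewster and Zidek (1974). The second solves a differential inequality along lines, in the manner of Brown (1971).

**THEOREM 2.1.** *Let $k>p+3$ and let $c,b$ be real. Then $\delta_{c,b}$ is inadmissible if either of the following holds:*

(1) $pc+b\ne pk-4$,

(2) $c>k-p-3$.

PROOF. (1) Let $T=\operatorname{tr}S$ and $U=S/T$, so that $\delta(S)=\delta(U)/T$. Given $U$, the variable $T\operatorname{tr}\Theta U$ is $\chi^2_{pk}$. The conditional risk of $\psi/T$ is therefore a strictly convex quadratic in $\psi$, minimized at

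$$
\psi=(pk-4)\,\tau/\operatorname{tr}\Theta U .
$$

For every $\Theta$, this point lies between $(pk-4)T/l_1$ and $(pk-4)T/l_p$. Hence projecting $\delta$ onto the interval

$$
[(pk-4)/l_1,\ (pk-4)/l_p]
$$

strictly lowers the conditional risk wherever it changes $\delta$. At $S=I$ the interval is the single point $pk-4$, while $\delta=pc+b$. By continuity, the projection changes $\delta$ on an open set, and so it dominates $\delta$.

(2) With probability one $l_p$ is a simple eigenvalue. In that case Lemma 2.1 shows that $w(S+tI)$ has exact order $(l_p+t)^{(n-c)/2}$ as $t\downarrow-l_p$. Since $(n-c)/2<1$, we may define

$$
Q(S)=\int_{-l_p}^0\frac{dt}{w(S+tI)}<\infty,\qquad h=\frac2{wQ}.
$$

We have $|D\log w|=\frac12|n\operatorname{tr}S^{-1}-\delta|\le M/l_p$. Restricting the integral to $[-l_p/2,0]$ therefore gives $wQ\ge l_p/M$, so that $0<h\le M/l_p$.

Now $DQ=1/w$ and $D\log(f_\Theta/w)=(\delta-\tau)/2$. Thus

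$$
D(hf_\Theta)=\tfrac12h(\delta-\tau-h)f_\Theta .
$$

The right side is integrable by (2.2). Since $n>2$, the function $hf_\Theta$ vanishes at both ends of the line $\{S+tI:t>-l_p\}$. Integrating along these lines and using Fubini's theorem, we get $E[h(\delta-\tau)]=Eh^2$. Hence $R(\delta-h)-R(\delta)=-Eh^2<0$. ∎

For the converse we need a prior. Let $\mathcal L$ be the class of finite functions on the positive definite matrices of the form $\int e^{-\operatorname{tr}XS}\nu(dX)$, where $\nu$ is a positive measure on the positive semidefinite matrices. This class is a convex cone. By the continuity theorem for Laplace transforms, it is closed under finite pointwise limits.

We use three standard facts about the zonal polynomials $C_\kappa$, where $\kappa$ is a partition with at most $p$ parts.

(Z1) $C_\kappa(X)>0$ for $X>0$.

(Z2) For $a>(p-1)/2$ and $A>0$,

$$
\int_{X>0}e^{-\operatorname{tr}XA}|X|^{a-(p+1)/2}C_\kappa(X)\,dX=(a)_\kappa\Gamma_p(a)|A|^{-a}C_\kappa(A^{-1}),
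$$

and the constant $(a)_\kappa\Gamma_p(a)$ is positive (Muirhead (1982), Theorem 7.2.7).

(Z3) $(\operatorname{tr}X)C_\kappa(X)$ is a linear combination of zonal polynomials with nonnegative coefficients. This is a case of the Pieri rule (Stanley (1989), Theorem 6.1).

The next lemma is the main step. It shows that one sufficiently high negative power of $|S|$ compensates for any number of shifted factors which violate Gindikin's condition.

**LEMMA 2.2.** *If $\gamma>(p-1)/2$, $\alpha>0$ and $t_1,\dots,t_j\ge0$, then*

$$
|S|^{-\gamma}\prod_{i=1}^j|S+t_iI|^{-\alpha}\in\mathcal L .
$$

PROOF. For $t\ge0$ and $a>(p-1)/2$, let $\mathcal Z(t,a)$ consist of the finite functions of the form

$$
|S+tI|^{-a}\sum_\kappa u_\kappa C_\kappa\big((S+tI)^{-1}\big),\qquad u_\kappa\ge0. \tag{2.3}
$$

By (Z1), (Z2) and monotone convergence, these are exactly the finite functions of the form

$$
\int_{X>0}e^{-\operatorname{tr}X(S+tI)}|X|^{a-(p+1)/2}\sum_\kappa v_\kappa C_\kappa(X)\,dX,\qquad v_\kappa\ge0. \tag{2.4}
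$$

In particular $\mathcal Z(t,a)\subset\mathcal L$.

From (2.3), multiplication by $|S+tI|^{-\alpha}$ maps $\mathcal Z(t,a)$ into $\mathcal Z(t,a+\alpha)$. From (2.4), $\mathcal Z(t,a)\subset\mathcal Z(t',a)$ whenever $t'\ge t$. To see this, write

$$
e^{-t\operatorname{tr}X}=e^{-t'\operatorname{tr}X}e^{(t'-t)\operatorname{tr}X},
$$

expand the last factor in a power series, and apply (Z3).

Now arrange that $t_1\le\dots\le t_j$. Start from $|S|^{-\gamma}\in\mathcal Z(0,\gamma)$, and alternately raise $t$ and multiply by the next factor. The product belongs to $\mathcal Z(t_j,\gamma+j\alpha)$. ∎

**LEMMA 2.3.** *If $c\ge p-1$ and $b\ge0$, then $m\in\mathcal L$.*

PROOF. Suppose first that $c>p-1$. For $T>0$ and an integer $N\ge1$, consider

$$
(1+T)^{-b/2}|S|^{-c/2}\exp\Big\{\frac{bT}{2N}\sum_{i=1}^N\Big|S+\frac{iT}NI\Big|^{-1/p}\Big\}.
$$

Expanding the exponential gives a series, with nonnegative coefficients, of the products in Lemma 2.2. So this function is in $\mathcal L$. Letting $N\to\infty$ and then $T\to\infty$ gives $m\in\mathcal L$. A further limit covers $c=p-1$. ∎

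For a positive definite matrix $A$ with extreme eigenvalues $a_1$ and $a_p$, put

$$
g_\varepsilon(A)=\exp\{-\varepsilon(|\log a_1|+|\log a_p|)\}.
$$

Fix $\varepsilon_0\in(0,1)$ with $2+4\varepsilon_0<n/2+1$, and let $0<\varepsilon\le\varepsilon_0$. By (2.2),

$$
e^{-2\varepsilon V}\le g_\varepsilon(S)/g_\varepsilon(\Sigma)\le e^{2\varepsilon V}. \tag{2.5}
$$

**LEMMA 2.4.** *Suppose $p-1\le c\le k-p-3$ and $pc+b=pk-4$. There is a nonzero measure $\pi$ on the positive definite matrices such that*

$$
\int(\delta(S)-\tau)f_\Theta(S)\,\pi(d\Theta)=0\quad\text{for all }S>0, \tag{2.6}
$$

$$
\int g_\varepsilon(\Sigma)\,\tau^2\,\pi(d\Theta)\le M\varepsilon^{-2}. \tag{2.7}
$$

PROOF. Here $b>0$. By Lemma 2.3, $m(S)=\int e^{-\operatorname{tr}\Theta S/2}\mu(d\Theta)$ for a positive measure $\mu$ on the positive semidefinite matrices. We first bound

$$
J_\varepsilon=\int_{S>0}g_\varepsilon(S)\,l_p^{-2}\,w(S)\,dS .
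$$

Put $a=(n-c)/2\ge1$. By Lemma 2.1,

$$
l_p^{-2}w(S)\le M\,l_p^{-2}|S|^al_1^{-b/2}\le M\,l_1^{pa-1-b/2}\,l_p^{-1}.
$$

Change variables to the eigenvalues. The Jacobian factor $\prod_{i<j}(l_i-l_j)$ is at most $l_1^{p(p-1)/2}$, and integration over $l_2,\dots,l_{p-1}$ contributes at most $l_1^{p-2}$. The relation $pc+b=pk-4$ says that $pa-b/2=2-p(p+1)/2$. The total exponent of $l_1$ is therefore $-1$, and

$$
J_\varepsilon\le M\int_0^\infty\!\!\int_0^\infty e^{-\varepsilon|\log l_1|-\varepsilon|\log l_p|}\,\frac{dl_1}{l_1}\frac{dl_p}{l_p}\le M\varepsilon^{-2}.
$$

By Tonelli's theorem,

$$
J_\varepsilon=\int\Big\{\int_{S>0}g_\varepsilon(S)\,l_p^{-2}|S|^{n/2}e^{-\operatorname{tr}\Theta S/2}dS\Big\}\mu(d\Theta).
$$

The inner integral is infinite when $\Theta$ is singular. To see this, rotate so that the first row of $\Theta$ vanishes. Let $s_{11}\to\infty$ while the other entries of $S$ stay near those of $I$. The integrand then has exact order $s_{11}^{n/2-\varepsilon}$. Thus $\mu$ gives no mass to singular matrices.

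Set $\pi(d\Theta)=c_{p,k}|\Theta|^{-k/2}\mu(d\Theta)$. The identity $\delta m=-2Dm$ of Lemma 2.1 gives (2.6). Finally, $J_\varepsilon=\int E[g_\varepsilon(S)l_p^{-2}]\,d\pi$, and (2.2) and (2.5) give $E[g_\varepsilon(S)l_p^{-2}]\ge g_\varepsilon(\Sigma)\tau^2/M$. This proves (2.7). ∎

We can now prove the main result. The concluding argument is a version of the method of Blyth (1951), with a two-step use of the Schwarz inequality as in Karlin (1958).

**THEOREM 2.2.** *Let $p\ge2$, $k>p+3$ and $c\ge p-1$. Then $\delta_{c,b}$ is admissible for $\operatorname{tr}\Sigma^{-1}$ if and only if*

$$
pc+b=pk-4\qquad\text{and}\qquad c\le k-p-3 .
$$

PROOF. Necessity is Theorem 2.1. Assume the two conditions, and suppose that $R(\delta+h)\le R(\delta)$ for all $\Theta$. Put $\rho=(Eh^2)^{1/2}$. Then

$$
\rho\le2R(\delta)^{1/2}\le M\tau,\qquad \rho^2\le-2E[h(\delta-\tau)]. \tag{2.8}
$$

By (2.2), (2.5) and (2.8), $E|g_\varepsilon(S)h(\delta-\tau)|\le Mg_\varepsilon(\Sigma)\tau^2$, which is $\pi$-integrable. So Fubini's theorem and (2.6) give

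$$
\int E[g_\varepsilon(S)h(\delta-\tau)]\,d\pi=0 .
$$

Also $|g_\varepsilon(S)-g_\varepsilon(\Sigma)|\le2\varepsilon Ve^{2\varepsilon V}g_\varepsilon(\Sigma)$, and $E[V^2e^{(2+4\varepsilon_0)V}]<\infty$. Hence

$$
\begin{aligned}
\int g_\varepsilon(\Sigma)\rho^2\,d\pi
&\le2\int E\big[\{g_\varepsilon(S)-g_\varepsilon(\Sigma)\}h(\delta-\tau)\big]d\pi\\
&\le M\varepsilon\int g_\varepsilon(\Sigma)\rho\tau\,d\pi .
\end{aligned}\tag{2.9}
$$

The left side is finite by (2.7) and (2.8). The Schwarz inequality and (2.7) now bound it by a constant free of $\varepsilon$. Letting $\varepsilon\downarrow0$, we find $\int\rho^2d\pi<\infty$.

Let $K$ be a compact set of positive definite matrices, so that $\pi(K)<\infty$ by (2.7). Apply the Schwarz inequality in (2.9) only on the complement of $K$. This gives

$$
\int g_\varepsilon(\Sigma)\rho^2d\pi\le M\varepsilon\int_K\rho\tau\,d\pi+M\Big(\int_{K^c}\rho^2d\pi\Big)^{1/2}.
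$$

Let $\varepsilon\downarrow0$, and then let $K$ increase to the whole parameter space. It follows that $\int\rho^2d\pi=0$. Thus $Eh^2=0$ for some $\Theta$, and $h=0$ almost everywhere. ∎

The next theorem shows that admissibility is compatible with improvement over the original multiple.

**THEOREM 2.3.** *Let $p\ge2$, $p-1\le c\le k-2p-2$ and $b=p(k-c)-4$. Then $\delta_{c,b}$ is admissible and has smaller risk than $c\operatorname{tr}S^{-1}$ for every $\Sigma$. Consequently, the estimator (1.3) dominates $(cl_1^{-1},\dots,cl_p^{-1})$ and is shift-admissible.*

PROOF. Let $e_j=E|W|^{-j/p}$. Multiplying the Wishart density by $|S|^{-1/p}$ lowers the degrees of freedom by $2/p$. As in Lemma 2.3 of Dey (1988), this gives

$$
E[|S|^{-1/p}\operatorname{tr}S^{-1}]=\frac{e_1|\Theta|^{1/p}\tau}{n-2/p}.
$$

Since $\operatorname{tr}W^{-1}>p|W|^{-1/p}$ almost surely, the case $\Theta=I$ yields $e_1/(n-2/p)>e_2$. Using also $\tau\ge p|\Theta|^{1/p}$, we obtain

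$$
\begin{aligned}
R(\delta_{c,b})-R(\delta_{c,0})
&=b^2e_2|\Theta|^{2/p}-2b\,(n-2/p-c)\frac{e_1|\Theta|^{1/p}\tau}{n-2/p}\\
&<be_2|\Theta|^{2/p}\{b-2p(n-c)+4\}\\
&=pb\,e_2|\Theta|^{2/p}\{c-(k-2p-2)\}\le0 .
\end{aligned}
$$

The other assertions follow from Theorem 2.2 and (1.2). ∎

*Remark 2.1.* The range of $c$ in Theorem 2.3 is nonempty when $k\ge3p+1$. For each such $c$, Dey's interval of improving constants contains exactly one point whose estimator is shift-admissible. For the unbiased and maximum likelihood multiples, $c=k-p-1$ and $c=k$, Theorem 2.1 shows that it contains none.

*Remark 2.2.* The restriction $c\ge p-1$ is used only to apply Lemma 2.3. We have not decided admissibility on the part $0\le c<p-1$, $c\le k-p-3$, of the line $pc+b=pk-4$.

## 3. Admissible estimators of trace of $\Sigma$ in the bivariate case

In this section $p=2$ and $k>2$. Write

$$
t=\operatorname{tr}S,\quad s=|S|^{1/2},\quad \sigma=\operatorname{tr}\Sigma,\quad r=\operatorname{tr}\Theta,\quad x=|\Sigma|^{1/2}/\sigma .
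$$

Then $0<x\le\frac12$ and $x^2\sigma r=1$. We start from the multiple $1/(k+2)$, which is the best one for a single variance, and consider

$$
\delta=\delta_\beta=\frac{t+\beta s}{k+2}. \tag{3.1}
$$

Multiplying the density by $s^j$ raises the degrees of freedom by $j$. Hence $Es^j=(x\sigma)^j\Gamma(k-1+j)/\Gamma(k-1)$ and $E[ts^j]=(k+j)\sigma Es^j$. Together with $\operatorname{Var}t=2k\operatorname{tr}\Sigma^2$, this gives

$$
\begin{gathered}
Es=(k-1)x\sigma,\qquad Es^2=k(k-1)x^2\sigma^2,\qquad E[ts]=(k^2-1)x\sigma^2,\\
E[t/s]=\frac{k-1}{(k-2)x},\qquad Et^2=\{k(k+2)-4kx^2\}\sigma^2 .
\end{gathered}\tag{3.2}
$$

Instead of constructing a prior, we turn the risk inequality into an inequality for a positive kernel. The use of Markov chains in admissibility proofs is familiar from Eaton (1992). The kernel here is a different one, and comes from the following representation.

**LEMMA 3.1.** *For $\beta>0$ there is a positive measure $G$ on the positive definite $2\times2$ matrices such that*

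$$
1/\delta(S)=\int e^{-\operatorname{tr}YS/2}\,G(dY).
$$

PROOF. Put $\alpha=\beta/2$, and write the eigenvalues of $S$ as $t(1\pm z)/2$. For $0\le y<1$, let

$$
A_{y,\omega}=I+y\begin{pmatrix}\cos\omega&\sin\omega\\ \sin\omega&-\cos\omega\end{pmatrix}>0 .
$$

The average of $1/\operatorname{tr}(A_{y,\omega}S)$ over $\omega\in[0,2\pi)$ is $t^{-1}(1-y^2z^2)^{-1/2}$. Moreover,

$$
\int_0^1\frac{\alpha y\,dy}{\{\alpha^2+(1-\alpha^2)y^2\}^{3/2}(1-y^2z^2)^{1/2}}=\frac1{1+\alpha\sqrt{1-z^2}}=\frac t{t+\beta s}.
$$

Indeed, an antiderivative of the integrand is

$$
-\frac{\alpha}{1-\alpha^2(1-z^2)}\Big\{\frac{1-y^2z^2}{\alpha^2+(1-\alpha^2)y^2}\Big\}^{1/2},
$$

and the case $\alpha^2(1-z^2)=1$ follows by continuity. Thus $1/\delta$ is a positive mixture of the functions $1/\operatorname{tr}(AS)=\frac12\int_0^\infty e^{-u\operatorname{tr}AS/2}du$ with $A>0$. ∎

Let $v(\Theta)=|\Theta|^{-k/2}E_\Theta[t\delta]$, and define the positive kernel

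$$
PF(\Theta)=\frac{\sigma}{v(\Theta)}\int F(\Theta+Y)\,v(\Theta+Y)\,G(dY).
$$

For a statistic $h$ with $Eh^2<\infty$ for all $\Theta$, put $F_h=E[h\delta]/E[t\delta]$. Then

$$
F_h(\Theta)v(\Theta)=c_{2,k}^{-1}\int h\delta\,|S|^{(k-3)/2}e^{-\operatorname{tr}\Theta S/2}dS .
$$

Lemma 3.1 and Fubini's theorem therefore give

$$
PF_h=\frac{\sigma Eh}{E[t\delta]},\qquad PF_h-F_h=\frac{E[h(\sigma-\delta)]}{E[t\delta]}. \tag{3.3}
$$

**LEMMA 3.2.** *Let $\beta\ge2k/(k^2-1)$ and $H=F_s$. There are positive constants $M_0$ and $\eta$ such that*

(1) $1-M_0x\le P1\le1$,

(2) $x/M_0\le H\le M_0x$ *and* $PH\le2H$,

(3) $PH-H\ge\eta x$ *whenever* $x\le1/(2\beta k)$,

(4) $Pr\le(1+M_0x)r$.

PROOF. By (3.2),

$$
B:=\frac{E[t\delta]}{\sigma^2}=k+\frac{x\{\beta(k^2-1)-4kx\}}{k+2}.
$$

Since $x\le\frac12$, the condition on $\beta$ gives $k\le B\le k+Mx$. Taking $h=t$ in (3.3) yields $P1=k/B$, which proves (1). Taking $h=s$ yields

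$$
H=\frac{(k-1)x(k+1+\beta kx)}{(k+2)B},\qquad PH=\frac{(k-1)x}B,\qquad PH-H=\frac{(k-1)x(1-\beta kx)}{(k+2)B}.
$$

These formulas prove (2) and (3).

For (4), differentiate the identity of Lemma 3.1 to get

$$
\int(\operatorname{tr}Y)e^{-\operatorname{tr}YS/2}G(dY)=2D\delta/\delta^2 .
$$

Since $Dt=2$ and $Ds=t/(2s)$, it follows that

$$
Pr=r\,P1+\frac1{\sigma B}E\Big[\frac{t(4+\beta t/s)}{t+\beta s}\Big]\le r+\frac M{\sigma x}=(1+Mx)r .\qquad∎
$$

**THEOREM 3.1.** *Let $p=2$ and $k>2$. As an estimator of $\operatorname{tr}\Sigma$,*

(1) *$\delta_\beta$ dominates $\delta_0$ if and only if $0<\beta\le4/k$,*

(2) *$\delta_\beta$ is inadmissible if $\beta<2/k$,*

(3) *$\delta_\beta$ is admissible if $\beta\ge2k/(k^2-1)$.*

PROOF. The first two parts follow from Dey's moment calculation, which here reads

$$
R(\delta_\beta)-R(\delta_0)=\frac{(k-1)\sigma^2}{(k+2)^2}\,\beta x(k\beta x-2). \tag{3.4}
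$$

As $x$ ranges over $(0,\frac12]$, this gives (1). For every such $x$, the right side is strictly decreasing in $\beta$ on $\beta\le2/k$, which gives (2).

To prove (3), suppose that $R(\delta+h)\le R(\delta)$ for all $\Theta$, and that $h$ is not zero almost everywhere. Constants may now depend on $h$. We obtain a contradiction in three steps.

*Step 1: a maximum principle.* We have $Eh^2\le4R(\delta)\le M\sigma^2$. So

$$
q=\frac{Eh^2}{2E[t\delta]}
$$

is a bounded, positive and continuous function of $\Theta$. The Schwarz inequality gives $F_h^2\le Mq$, so $F_h$ is bounded. By (3.3), the risk inequality says that $PF_h\ge F_h+q$.

If $F^*=\sup F_h$ were positive, then $P1\le1$ would give $F^*\ge F^*+F^{*2}/M$, which is impossible. Thus $u=-F_h$ is bounded and nonnegative, and $u\ge Pu+q$. Iterating, we have

$$
\sum_{j\ge0}P^jq\le u\le M,\qquad u^2\le Mq . \tag{3.5}
$$

*Step 2: a lower bound for $u$.* Take $A=3M_0/\eta$ and define the bounded function

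$$
\phi=\max(1+AH-r,\,0).
$$

Choose $0<x_0\le1/(2\beta k)$ so that $AH\le1$ when $x\le x_0$. If $x\le x_0$ and $\phi>0$, then $r\le2$, and Lemma 3.2 gives

$$
P\phi\ge P(1+AH-r)\ge\phi+(A\eta-3M_0)x=\phi .
$$

The inequality $P\phi\ge\phi$ is trivial where $\phi=0$. Let

$$
\Omega=\{r\ge\tfrac12\},\qquad K=\{x\ge x_0,\ \tfrac12\le r\le1+A\sup H\}.
$$

Then $K$ is a compact set of positive definite matrices, and $\phi\le P\phi+M1_K$ on $\Omega$. The kernel only increases $\Theta$, so it never leaves $\Omega$. Consequently, for every $j$,

$$
\phi\le P^j\phi+M\sum_{i<j}P^i1_K\quad\text{on }\Omega, \tag{3.6}
$$

with $M$ free of $j$. Since $1_K\le Mq$, the last term is at most $Mu$ by (3.5).

Fix $\Theta_0\in\Omega$. The iterates of the kernel starting at $\Theta_0$ are carried by $\{\Theta\ge\Theta_0\}$. On that set $\phi$ vanishes outside a compact set of positive definite matrices. So it is bounded there by a multiple of $q$, the multiple depending on $\Theta_0$. By (3.5), $P^j\phi(\Theta_0)\to0$. Letting $j\to\infty$ in (3.6) gives $\phi\le Mu$ on $\Omega$.

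*Step 3: the nearly singular limit.* By Step 2 and (3.5), $\phi^2\le Mq$ on $\Omega$. Since $P1\le1$,

$$
\sum_{j\ge0}(P^j\phi)^2\le\sum_{j\ge0}P^j(\phi^2)\le M\quad\text{on }\Omega . \tag{3.7}
$$

On the other hand, $1_K\le MH$ and $P^iH\le2^iH$. So (3.6) gives $P^j\phi\ge\phi-M2^jx$ on $\Omega$. Let $x\to0$ with $r=\frac12$. Then $\phi\ge\frac12$, and hence $\liminf P^j\phi\ge\frac12$ for every $j$. This contradicts (3.7). ∎

*Remark 3.1.* The value $\beta=3/k$ satisfies both (1) and (3). Thus

$$
\frac{\operatorname{tr}S+(3/k)|S|^{1/2}}{k+2}
$$

is admissible and dominates $\operatorname{tr}S/(k+2)$. By (1.2), the eigenvalue estimator $(l_i+\frac\beta2|S|^{1/2})/(k+2)$ dominates $l_i/(k+2)$ and is shift-admissible for every $\beta\in[2k/(k^2-1),\,4/k]$.

*Remark 3.2.* For $p=2$ and $c=1/(k+2)$, Theorem 2.1 of Dey (1988), on eigenvalues, covers $0<\beta<4/k$. It therefore includes shift-admissible estimators. His Theorem 2.3, on the trace, covers only $0<\beta<2/k$, where every estimator is inadmissible.

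*Remark 3.3.* We have not settled the interval $2/k\le\beta<2k/(k^2-1)$. Nor have we settled the problem for $\operatorname{tr}\Sigma$ when $p\ge3$, since Lemma 3.1 is proved only in two dimensions.

## 4. Numerical studies

Take $p=2$ and $\beta=2k/(k^2-1)$, the smallest value proved admissible above. By (3.2) and (3.4), the percentage improvement of $\delta_\beta$ over $\operatorname{tr}S/(k+2)$ is exactly

$$
PI=100\,\frac{2kx\{1-k^2x/(k^2-1)\}}{(k+1)(k+2-2kx^2)} . \tag{4.1}
$$

By Theorem 3.1, no estimator achieves at least this percentage for every $\Sigma$ and more for some $\Sigma$.

For comparison, suppose it is known that $\Sigma=\lambda I$. Then $\operatorname{tr}S\sim\lambda\chi^2_{2k}$ is sufficient, and the minimax value of $R/\sigma^2$ is $1/(k+1)$ (Hodges and Lehmann (1951)). So no estimator improves on $\operatorname{tr}S/(k+2)$ by a fixed percentage larger than $100k/\{(k+1)(k+4)\}$ for all $\lambda$. Table 1 lists (4.1) and this bound for the bivariate configurations used by Dey (1988).

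Table 1. Exact percentage improvements over $\operatorname{tr}S/(k+2)$.

| $k$ | $\Sigma=\operatorname{diag}(1,1)$ | $\Sigma=\operatorname{diag}(2,1)$ | $\Sigma=\operatorname{diag}(25,1)$ | Bound for $\Sigma=\lambda I$ |
|---|---|---|---|---|
| 4 | 9.33 | 8.88 | 4.29 | 10.00 |
| 10 | 6.43 | 5.94 | 2.50 | 6.49 |
| 25 | 3.31 | 3.01 | 1.19 | 3.32 |

At spherical $\Sigma$, the admissible estimator attains the fraction $(k^2-2)/(k^2-1)$ of the bound, although it does not assume sphericity.
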